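\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\K}{\mathfrak{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pa}{\mathtt{pa}}
\newcommand{\des}{\mathtt{des}}

\title{The Classical Networks that Dominate a Quantum Causal Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal structure $\HH$ is said to classically explain a causal structure $\G$ if every distribution that $\G$ realizes with quantum latent nodes is realized by $\HH$ with classical ones. We characterize this relation for any number of visible nodes, for arbitrary $\G$, and for every $\HH$ that is a network, meaning that it has no directed edges between visible nodes. The network $\HH$ explains $\G$ if and only if a causal structure without latent confounders lies between the two in the observational partial order. All other networks are excluded by a single quantum distribution, with total variation distance arbitrarily close to one. When $\G$ is itself a network, the number of parties that a classical common cause must reach is exactly the tree-depth of $\G$. In particular, Bell pairs shared among $n$ parties generate correlations whose every classical causal explanation, fine-tuned or not, contains a common cause of all $n$ parties. We also determine which patterns of input communication reproduce all quantum correlations in a multipartite Bell scenario. This answers a question of Jones, Linden and Massar, and gives a quantum violation of the circle class left open by Chaves, Cavalcanti and Aolita.
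\end{abstract}

\section{Introduction}

When data are incompatible with a classical causal hypothesis, one can keep the causal structure and allow its latent nodes to be quantum. Alternatively, one can keep the latent nodes classical and enlarge the structure. Bell's theorem~\cite{Bell} shows that one of these moves is sometimes unavoidable, and Wood and Spekkens~\cite{WS} showed that in Bell's scenario the second requires fine-tuning. This leaves open what is available to someone who accepts fine-tuning: which enlargements are enough?

The observational partial order studied by Ansanelli, Wolfe and Spekkens~\cite{AWS} gives this question a precise form. In that order, one causal structure lies above another if it classically realizes everything that the other does. A structure is \emph{algebraic} if it imposes no inequality constraints. Only nonalgebraic structures can have a quantum-classical gap, and Ref.~\cite{AWS} gives evidence that nonalgebraic classes predominate as the number of visible nodes grows. A gap says that the quantum distributions of $\G$ have no classical explanation at the position of $\G$ in the order. We ask how far up the order one must go before they have one.

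One way of going far enough is immediate. An algebraic structure above $\G$ imposes only conditional independences, and these hold in the quantum case too~\cite{HLP}. Such a structure, and everything above it, therefore explains all quantum distributions of $\G$. This explanation uses nothing specific to quantum theory, and it covers Popescu--Rohrlich boxes equally well. Since quantum correlations are more constrained than those, one might expect some quantum causal structures to have cheaper explanations.

Our main result, Theorem~\ref{thm:main}, is that among classical networks there is never a cheaper one. The quantum structure $\G$ is arbitrary. The restriction to networks means only that the classical model treats the observed values as records, which have no effects of their own. Its hidden variables may influence each other in any acyclic way.

Earlier results concern particular structures. Fritz~\cite{Fritz} obtained gaps in networks by turning measurement settings into outputs. Boreiri et al.~\cite{Boreiri} found ring distributions that remain nonclassical when the network is enlarged outside a trusted neighbourhood of two or three parties. \v{S}upi\'c, Bancal and Brunner~\cite{SBB} relaxed the independence of the sources instead. Khanna, Pusey and Colbeck~\cite{KPC} studied quantum correlations of one structure that have a faithful classical explanation in another.

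For Bell scenarios the question goes back to Svetlichny~\cite{Svet}. Jones, Linden and Massar~\cite{JLM} asked which patterns of input communication reproduce all quantum correlations, and proved that every \emph{pair} of inputs must be seen by some party. Chaves, Cavalcanti and Aolita~\cite{CCA} found quantum violations of seven of the eight nontrivial tripartite classes. They left open the \emph{circle} class, in which each party sees its own input and that of one neighbour. We prove that some party must see \emph{all} the inputs, for any number of parties, and obtain the complete answer (Theorem~\ref{thm:bell}). This is also the central step in the proof of Theorem~\ref{thm:main}.

Section~\ref{sec:prelim} fixes terminology and Section~\ref{sec:results} states the results. Sections~\ref{sec:pos} and~\ref{sec:neg} give the tools for establishing and for excluding classical explanations. We derive Theorem~\ref{thm:main} in Section~\ref{sec:derive} and the other results in Section~\ref{sec:conseq}, and conclude in Section~\ref{sec:concl}. The proof of the central step is in Appendix~\ref{app}.

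\section{Preliminaries}\label{sec:prelim}

\subsection{Classical and Quantum Explanations of Observed Data}

We represent causal structures by mDAGs~\cite{Evans16}. An mDAG on a set $V$ of $n$ visible nodes consists of a directed acyclic graph on $V$ and a simplicial complex on $V$ that contains all singletons. Each facet (maximal face) stands for an independent latent common cause. We write $\pa(S)$ and $\des(S)$ for the parents and the descendants of a set $S$. Every node is its own descendant. All visible variables have finite alphabets, of arbitrary size.

\begin{definition}[Classical and quantum realizability]
A distribution $P$ belongs to $\C(\G)$ if it is the law of variables
\[
X_v=f_v\bigl(X_{\pa(v)},(\omega_F)_{F\ni v}\bigr),
\]
where the $\omega_F$, one for each facet of $\G$, are independent. It belongs to $\Q(\G)$ if
\begin{equation}\label{eq:born}
P(x)=\operatorname{tr}\Bigl[\Bigl(\bigotimes_F\rho_F\Bigr)\Bigl(\bigotimes_v E^v_{x_v|x_{\pa(v)}}\Bigr)\Bigr].
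\end{equation}
Here $\rho_F$ is a finite-dimensional state with one subsystem for each node of $F$, and $E^v_{\cdot|x_{\pa(v)}}$ is a measurement on the subsystems of $v$.
\end{definition}

Local noise is absorbed into the $\omega_F$. These can be taken to be finite-valued~\cite{RGW}, so $\C(\G)\subseteq\Q(\G)$.

\begin{definition}[Dominance and explanation]
Let $\G$ and $\HH$ be mDAGs on $V$. We say that $\HH$ \emph{observationally dominates} $\G$, written $\HH\succeq\G$, if $\C(\G)\subseteq\C(\HH)$. We say that $\HH$ \emph{explains} $\G$ if $\Q(\G)\subseteq\C(\HH)$.
\end{definition}

Thus $\G$ has a quantum-classical gap exactly when it does not explain itself. An mDAG is \emph{latent-confounder-free} if all its facets are singletons. By Evans' theorem~\cite{Evans23}, an mDAG is algebraic if and only if it is observationally equivalent to a latent-confounder-free one. The reader may take this as the definition.

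\subsection{Networks}

A \emph{network} is an mDAG without directed edges. Every causal structure whose visible nodes are childless reduces classically to a network~\cite{Evans16}. Networks also describe arbitrary mDAGs whose edges may carry more than the observed values. For an mDAG $\HH$, let $\HH^\flat$ be the network whose faces are the subsets of the sets $\des(F)$, with $F$ a facet of $\HH$. These are the sets of nodes that have a common ancestor, latent or visible.

\begin{lemma}[Hidden messages]\label{lem:flat}
$\C(\HH^\flat)$ is the set of laws of $(g_v(X_v))_{v\in V}$, where the law of $X$ is in $\C(\HH)$ and the $g_v$ are arbitrary functions. In particular, $\HH^\flat\succeq\HH$.
\end{lemma}
\begin{proof}
In a model on $\HH$, the variable $g_v(X_v)$ is a function of those $\omega_F$ with $v\in\des(F)$. Conversely, if every node of $\HH$ outputs everything that it receives, then $X_v$ determines all of these $\omega_F$.
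\end{proof}

\subsection{Branches of a Nodal Ordering}

Let $\Gamma(\G)$ be the undirected graph that joins $u$ and $v$ when $\{u,v\}$ is a face of $\G$. A \emph{nodal ordering} of $\G$ is a linear order $<$ on $V$ in which parents precede children.

\begin{definition}[Branches]\label{def:branch}
Fix a nodal ordering of $\G$. Let $D_v$ be the connected component of $v$ in the restriction of $\Gamma(\G)$ to $\{u:u\le v\}$. Let $\K_<$ be the latent-confounder-free mDAG in which the parents of $v$ are
\[
\bigl(D_v\cup\pa_\G(D_v)\bigr)\setminus\{v\}.
\]
The \emph{branch} $B_u$ is the set of descendants of $u$ in $\K_<$.
\end{definition}

For example, the Bell mDAG has edges $x\to a$, $y\to b$ and the facet $\{a,b\}$. For the ordering $x<y<a<b$, the maximal branches are $\{x,a,b\}$ and $\{y,b\}$.

\section{Objectives and Results}\label{sec:results}

\subsection{Full Solution for Classical Networks}

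\begin{theorem}[Classical explanations pass through algebraic structures]\label{thm:main}
Let $\G$ be an mDAG and $\HH$ a network on the same nodes. The following are equivalent.
\begin{enumerate}
\item[(i)] $\HH$ explains $\G$.
\item[(ii)] There is an algebraic mDAG $\K$ with $\HH\succeq\K\succeq\G$.
\item[(iii)] For some nodal ordering of $\G$, every branch is a face of $\HH$.
\end{enumerate}
Moreover, for every $0<\varepsilon<1$ there is a distribution $P_{\G,\varepsilon}\in\Q(\G)$, generated by Bell pairs and Pauli measurements, with the following property. If a network $\HH$ violates (iii), then every distribution in $\C(\HH)$ has total variation distance greater than $1-\varepsilon$ from $P_{\G,\varepsilon}$.
\end{theorem}

The networks that realize this one distribution are therefore exactly those in the upward closure of the algebraic structures above $\G$. Lemma~\ref{lem:flat} extends the conclusion as follows.

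\begin{corollary}[Arbitrary classical structures]\label{cor:any}
Let $\G$ and $\HH$ be any mDAGs on $V$. Every distribution in $\Q(\G)$ is a node-by-node coarse-graining of one in $\C(\HH)$ if and only if, for some nodal ordering of $\G$, every branch has a common ancestor in $\HH$. If this fails, then $P_{\G,\varepsilon}$ has distance greater than $1-\varepsilon$ from every distribution in $\C(\HH)$.
\end{corollary}

\subsection{Special Case: Quantum Networks}

An \emph{elimination forest} of a graph is a rooted forest on its vertices in which the endpoints of every edge lie on a common root-to-leaf path. The \emph{tree-depth} of the graph is the minimum, over such forests, of the largest number of vertices on a root-to-leaf path~\cite{NO}.

\begin{corollary}[Tree-depth]\label{cor:td}
A network $\HH$ explains a network $\G$ if and only if $\Gamma(\G)$ has an elimination forest whose root-to-leaf paths are all faces of $\HH$. Hence the least $k$ for which classical $k$-party sources reproduce $\Q(\G)$ is the tree-depth of $\Gamma(\G)$.
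\end{corollary}

Table~\ref{tab} lists some standard values. In every row, bipartite quantum sources suffice.

\begin{table}[h]
\centering
\begin{tabular}{l l}
Quantum network on $n$ nodes & Parties per classical source\\
\hline
Star & $2$\\
Path & $\lceil\log_2(n+1)\rceil$\\
Ring & $1+\lceil\log_2 n\rceil$\\
Square lattice & $\Theta(\sqrt n)$\\
Expander of degree three & $\Theta(n)$\\
Complete graph & $n$
\end{tabular}
\caption{The size of classical common causes that is necessary and sufficient.}\label{tab}
\end{table}

Let $P_n$ be the distribution of Theorem~\ref{thm:main} for the network whose facets are all pairs of nodes, with any fixed $\varepsilon$. The branch of the first node is always $V$. By Corollary~\ref{cor:any}, \emph{every classical causal structure that realizes $P_n$ contains a common ancestor of all $n$ nodes}, although no source in the experiment reaches more than two. The usual classical witness of such an ancestor is perfect correlation~\cite{SA}. It could not serve here, because it requires a common ancestor in quantum theory as well~\cite{Coord}.

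\begin{corollary}[Abundance of gaps]\label{cor:count}
A network has a quantum-classical gap if and only if it is nonalgebraic. The single distribution $P_n$ witnesses a gap in a fraction $1-o(1)$ of all networks on $n$ nodes. These networks represent $A_n^{1-o(1)}$ of the $A_n$ observational equivalence classes of mDAGs on $n$ nodes.
\end{corollary}

\subsection{Special Case: Bell Scenarios with Communicated Inputs}

Suppose now that each party $t$ receives a freely chosen input. A \emph{communication pattern} specifies a set $\mathtt{In}(t)\ni t$ of parties whose inputs $t$ may read before answering. The parties also have unlimited shared randomness. By a \emph{quantum correlation on a graph} we mean one obtained without communication from independent bipartite states on its edges.

\begin{theorem}[Communication patterns]\label{thm:bell}
Let $\Gamma$ be a graph on at least two parties.
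\begin{enumerate}
\item[(a)] If $\Gamma$ is connected, some game is won with certainty by a quantum correlation on $\Gamma$, and is lost on at least one input by every deterministic strategy in which each party ignores the input of some other party.
\item[(b)] A communication pattern reproduces all quantum correlations on $\Gamma$ if and only if every nonempty connected set $S$ contains a party $t$ with $S\subseteq\mathtt{In}(t)$.
\item[(c)] A communication pattern reproduces all quantum correlations if and only if the parties can be ordered so that each reads the inputs of all earlier parties. It then reproduces all no-signalling correlations.
\end{enumerate}
\end{theorem}

Part (a) also excludes mixtures of different patterns, even as a component of small weight. The sufficiency claims in (b) and (c) use standard sequential sampling. The new content is necessity.

\section{Rules for Establishing Classical Explanations}\label{sec:pos}

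The first rule is the factorization of Tian and Pearl~\cite{TP}, whose proof carries over to quantum sources.

\begin{lemma}[Sequential sampling]\label{lem:seq}
For every nodal ordering of $\G$, we have $\Q(\G)\subseteq\C(\K_<)$. In particular, $\K_<\succeq\G$.
\end{lemma}
\begin{proof}
Sum Eq.~\eqref{eq:born} over the nodes after $v$, starting from the last. The remaining nodes of any facet lie in a single component of $\Gamma(\G)$ restricted to $\{u:u\le v\}$. The marginal is therefore a product, over these components $D$, of nonnegative functions $q_D$ of $x_{D\cup\pa(D)}$. Since $v$ has no child among the remaining nodes, $x_v$ occurs only in $q_{D_v}$. The conditional law of $X_v$ given its predecessors is thus $q_{D_v}/\sum_{x_v}q_{D_v}$, which involves only $v$ and its parents in $\K_<$.
\end{proof}

\begin{lemma}[Sharing the noise]\label{lem:share}
If every branch is a face of the network $\HH$, then $\HH\succeq\K_<$.
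\end{lemma}
\begin{proof}
In a model on $\K_<$, the variable $X_v$ is a function of the independent noise variables of its ancestors. Place the noise of $u$ in a facet of $\HH$ containing $B_u$.
\end{proof}

\begin{lemma}[Consequence of Refs.~\cite{Meek,HLP}]\label{lem:alg}
If $\K$ is algebraic and $\K\succeq\G$, then $\K$ explains $\G$.
\end{lemma}
\begin{proof}
We may take $\K$ to be latent-confounder-free, so that $\C(\K)$ is defined by conditional independences. These hold throughout $\C(\G)$. By completeness of d-separation~\cite{Meek}, they are d-separation relations of $\G$. Such relations imply conditional independence in every quantum model~\cite{HLP}.
\end{proof}

The last step holds in every generalized probabilistic theory~\cite{HLP}. By Theorem~\ref{thm:main}, a network that reproduces the quantum distributions of $\G$ therefore reproduces its distributions in all such theories.

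\section{Rules for Excluding Classical Explanations}\label{sec:neg}

\subsection{Tree Games}

The \emph{Pauli space} of $q$ qubits is $U=\FF^q\times\FF^q$. For $a=(a^X,a^Z)$ and $b$ in $U$, put
\[
W(a)=X^{a^X}Z^{a^Z},\qquad c(a,b)=a^Z\cdot b^X.
\]
Then $W(a)W(b)=(-1)^{c(a,b)}W(a+b)$. Each $W(a)$ is a real orthogonal matrix. It is symmetric when $c(a,a)=0$, in which case we also call $a$ \emph{symmetric}.

A \emph{context} is a subspace $L\subseteq U$ of symmetric vectors, and $\LL(U)$ denotes the set of contexts. The observables $W(a)$ with $a\in L$ commute. Measuring them yields eigenvalues $(-1)^{o(a)}$, where $o:L\to\FF$ satisfies
\begin{equation}\label{eq:P}
o(a+b)=o(a)+o(b)+c(a,b).
\end{equation}
Any such function is called an \emph{outcome} for $L$. Note that $o(0)=0$.

Part (b) of the next lemma is the Mermin--Peres square~\cite{Mermin,Peres}.

\begin{lemma}[Context-independent assignments]\label{lem:MP}
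Let $\beta$ be a function on the symmetric vectors of $U$.
\begin{enumerate}
\item[(a)] If $\beta$ takes values in an $\FF$-vector space and is additive on every context, then it extends to a linear map on $U$.
\item[(b)] If $q\ge2$ and $\beta$ takes values in $\FF$, then it cannot satisfy Eq.~\eqref{eq:P} on every context.
\end{enumerate}
\end{lemma}
\begin{proof}
The subspaces $\FF^q\times0$ and $0\times\FF^q$ are contexts on which $c$ vanishes. If $(x,z)$ is symmetric, then $(x,0)$ and $(0,z)$ span a context, and $c((x,0),(0,z))=0$. Either additivity or Eq.~\eqref{eq:P} therefore gives $\beta(x,z)=\beta(x,0)+\beta(0,z)$, and the right side is linear on $U$. This proves (a). For (b), the vectors $a=(e_1,e_2)$ and $b=(e_2,e_1)$ span a context with $c(a,b)=1$, so Eq.~\eqref{eq:P} contradicts linearity.
\end{proof}

\begin{definition}[Tree game]
Let $T$ be a tree, whose vertices are called players. Give each edge $e$ the Pauli space $U_e$ of $q_e$ qubits, and let $U_t=\bigoplus_{e\ni t}U_e$. For $g\in\bigoplus_eU_e$, write $g_t=(g_e)_{e\ni t}$. Player $t$ receives a context $y_t\in\LL(U_t)$ and returns an outcome $o_t$ for it. The players win if
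\begin{equation}\label{eq:S}
\sum_t o_t(g_t)=0\quad\text{for every $g$ such that $g_t\in y_t$ for all $t$.}
\end{equation}
\end{definition}

Quantum players win with certainty by sharing $q_e$ Bell pairs on each edge and measuring their contexts. Indeed, $W(a)\otimes W(a)$ fixes the vector $\sum_i|i\rangle|i\rangle$, so $\bigotimes_tW(g_t)$ fixes their joint state.

A \emph{strategy} assigns outcomes $(o_t^y)_t$ to every tuple of inputs $y$, with no locality requirement. It is \emph{perfect} if it wins on every $y$. We want to exclude perfect strategies in which each player misses one input, as in the number-on-forehead model~\cite{CFL}. The induction needs a slightly larger class.

\begin{definition}[Blind player]
Player $t$ is \emph{blind} in a strategy if, for each fixed $y_t$ and $a\in y_t$, the function $(y_w)_{w\ne t}\mapsto o_t^y(a)$ is a sum of $\FF$-valued functions, each of which omits at least one of these variables.
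\end{definition}

\begin{proposition}[Not all players can be blind]\label{prop:blind}
For every tree with at least two vertices, the numbers $q_e$ can be chosen so that no perfect strategy has all players blind.
\end{proposition}

The proof is in Appendix~\ref{app}. From now on, we fix such numbers for each tree.

The idea is already visible in the circle class of Ref.~\cite{CCA}, for which four Bell pairs suffice. Take the path $1$--$2$--$3$ with $q_e=2$ on both edges. Suppose that in a perfect strategy, player 1 ignores $y_2$, player 2 ignores $y_3$, and player 3 ignores $y_1$. If player 2 receives the context $y_1$ on the first edge, Eq.~\eqref{eq:S} forces its outcome to equal that of player 1. So for this value of $y_2$, and hence for every value, $o_1$ does not depend on $y_3$. Next give player 2 the Bell measurement $\Delta=\{(a,a):a\in\FF^2\times\FF^2\}$, on which $c$ vanishes. For $a\in y_1$ and $y_3=\{0,a\}$, Eq.~\eqref{eq:S} reads
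\[
o_1^{y_1}(a)+o_2^{y_1,\Delta}(a,a)=o_3^{\Delta,\{0,a\}}(a).
\]
The left side satisfies Eq.~\eqref{eq:P} on $y_1$, and the right side depends only on $a$. This contradicts Lemma~\ref{lem:MP}(b). Exchanging players 1 and 3 excludes the other orientation of the circle with the same game.

\subsection{Grids of Latent Values}

A causal structure has no free inputs, and a classical model may spread the information about any observed value over many latent variables. The next two lemmas let us pass to a finite grid of latent values on which this spreading has a simple form. The first adapts a convexity argument of Erd\H{o}s~\cite{Erdos}. We write $[M]=\{1,\dots,M\}$.

\begin{lemma}[Finding a grid]\label{lem:grid}
Let $P$ be a distribution on a finite set, and let $\xi_1,\dots,\xi_n$ be functions on that set, each uniform on $[N]$ under $P$. Let $\omega=(\omega_1,\dots,\omega_r)$ have independent coordinates, and suppose that the law $R$ of $X(\omega)$ is within total variation distance $1-\varepsilon$ of $P$. If
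\begin{equation}\label{eq:N}
N>nM^{2r}\varepsilon^{-M^r},
\end{equation}
then there are values $\omega_i^1,\dots,\omega_i^M$ of each coordinate such that the points
\[
X(\alpha):=X(\omega_1^{\alpha_1},\dots,\omega_r^{\alpha_r}),\qquad\alpha\in[M]^r,
\]
have the following properties:
\begin{enumerate}
\item $P(X(\alpha))>0$ for all $\alpha$;
\item $\xi_v(X(\alpha))\ne\xi_v(X(\alpha'))$ for all $v$, whenever $\alpha$ and $\alpha'$ differ in every coordinate.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\theta(\omega)=\min\{1,P(X(\omega))/R(X(\omega))\}$. Then
\[
\E\theta=\sum_x\min\{P(x),R(x)\}\ge\varepsilon,\qquad
\E\bigl[\theta\,\mathbf 1\{\xi_v(X)=a\}\bigr]\le 1/N\quad(a\in[N]).
\]
Draw all the $\omega_i^j$ independently, and let $\Theta\in[0,1]$ be the product of $\theta$ over the $M^r$ grid points. Jensen's inequality, applied once for each coordinate, gives $\E\Theta\ge\varepsilon^{M^r}$.

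Grid points that differ in every coordinate are independent. For such a pair, dropping all other factors from $\Theta$ gives
\[
\E\bigl[\Theta\,\mathbf 1\{\xi_v(X(\alpha))=\xi_v(X(\alpha'))\}\bigr]\le N\cdot N^{-2}.
\]
The draws that violate property 2 thus contribute at most $nM^{2r}/N<\varepsilon^{M^r}$ to $\E\Theta$. Some draw therefore satisfies property 2 and has $\Theta>0$, which implies property 1.
\end{proof}

\begin{lemma}[Consequence of Ref.~\cite{ER}]\label{lem:ER}
For all $r$ and $\mu$, every sufficiently large $M$ has the following property. For any function $f$ on $[M]^r$, with any range, there are a subgrid $A_1\times\dots\times A_r$ with $|A_i|=\mu$ and a set $I(f)\subseteq[r]$ such that, on this subgrid,
\begin{equation}\label{eq:canon}
f(\alpha)=f(\alpha')\iff\alpha_i=\alpha'_i\text{ for all }i\in I(f).
\end{equation}
\end{lemma}
\begin{proof}
For large $M$, the canonical Ramsey theorem of Erd\H{o}s and Rado gives a set $A\subseteq[M]$ of size $r\mu$ and a set $I(f)$ such that Eq.~\eqref{eq:canon} holds for all increasing $r$-tuples from $A$. Split $A$ into $r$ consecutive blocks.
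\end{proof}

Equation~\eqref{eq:canon} persists on smaller subgrids, so repeated application handles any fixed number of functions at once. If $\mu\ge2$ and $f$ is a function of $g$ on the common subgrid, then $I(f)\subseteq I(g)$. This follows by changing one coordinate at a time.

\section{Deriving the Characterization}\label{sec:derive}

Lemmas~\ref{lem:seq} and~\ref{lem:share} show that (iii) implies (ii) in Theorem~\ref{thm:main}, and Lemma~\ref{lem:alg} shows that (ii) implies (i). It remains to construct $P_{\G,\varepsilon}$, whose stated property shows that (i) implies (iii).

\subsection{The Quantum Distribution}

A \emph{hosted tree} is a tree $T$ on $[k]$, for some $2\le k\le2n$, together with a map $h:T\to V$ such that $\{h(t),h(t')\}$ is a face of $\G$ for every edge $tt'$. The map need not be injective. The sources of $\G$ can supply the Bell pairs for the game on $T$, with node $h(t)$ holding the qubits of player $t$.

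There are finitely many hosted trees. We choose constants in the following order.
\begin{itemize}
\item $\mu\ge2$ is at least the number of input tuples of each of their games.
\item $s=n2^n$.
\item $M$ is large enough for Lemma~\ref{lem:ER} to give a common subgrid of side $\mu$ for $n(s+1)$ functions, for every $r\le2^n$.
\item $N$ satisfies Eq.~\eqref{eq:N} for $r=2^n$.
\end{itemize}
This is possible because $M$ does not depend on the ranges of the functions.

Each node $v$ builds records $Y_v^0,\dots,Y_v^s$. It first draws $\xi_v$ uniformly from $[N]$ and sets
\[
Y_v^0=\bigl(\xi_v,(Y_u^0)_{u\in\pa(v)}\bigr).
\]
For $1\le j\le s$, consider all hosted trees $(T,h)$ and all families $\varphi=(\varphi_t)_{t\in T}$, where $\varphi_t$ is a function from the alphabet of $Y_{h(t)}^{j-1}$ to $\LL(U_t)$. Each label $(j,T,h,\varphi)$ gets its own copy of the Bell pairs for $T$. On that copy, node $h(t)$ measures the qubits of player $t$ in the context $\varphi_t(Y_{h(t)}^{j-1})$. Then
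\[
Y_v^j=\bigl(Y_v^{j-1},\ \text{all outcomes of $v$ in round $j$},\ (Y_u^j)_{u\in\pa(v)}\bigr).
\]
All alphabets are finite, by induction on $j$. Let $P=P_{\G,\varepsilon}$ be the law of the outputs $X_v=Y_v^s$.

The output of a parent contains all of its records. Node $v$ can therefore perform all its rounds once it has received $X_{\pa(v)}$, and so $P\in\Q(\G)$.

The probability of an output $x$ is a product with one factor for each label, namely the probability of the recorded outcomes in the recorded contexts. Hence on the support of $P$, \emph{every copy of every game is won}. On this support, $Y_v^j$ also determines $Y_v^{j-1}$ (for $j\ge1$) and $Y_u^j$ for each parent $u$ of $v$.

\subsection{The Latent Variables Behind Each Record}

Let $\HH$ be a network, and suppose that a classical model on $\HH$ comes within distance $1-\varepsilon$ of $P$. We prove (iii).

Apply Lemma~\ref{lem:grid} to the model, with one coordinate for each facet of $\HH$. Then apply Lemma~\ref{lem:ER} to all the records. We obtain a subgrid $\prod_FA_F$ of side $\mu$, mapped into the support of $P$, and sets of facets $I_v^j=I(Y_v^j)$. These sets have four properties.
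\begin{enumerate}
\item Every facet in $I_v^j$ contains $v$, because $\HH$ is a network.
\item $I_v^0\ne\emptyset$, because $\xi_v$ is not constant on the subgrid.
\item $I_v^{j-1}\subseteq I_v^j$.
\item $I_u^j\subseteq I_v^j$ whenever $u\to v$ in $\G$.
\end{enumerate}
The sum $\sum_v|I_v^j|$ is nondecreasing in $j$ and lies between $1$ and $s$. It cannot increase in all $s$ rounds. Fix a round $j\ge1$ in which
\[
I_v^{j-1}=I_v^j=:I_v\quad\text{for all }v.
\]
In this round, the outcomes at $v$ depend only on grid coordinates that its previous record already determines.

\begin{lemma}[Every connected set has a greatest element]\label{lem:top}
Every nonempty connected set $S$ in $\Gamma(\G)$ contains a node $v$ such that $I_u\subseteq I_v$ for all $u\in S$.
\end{lemma}
\begin{proof}
Suppose not. For every $v\in S$, choose a node $u(v)\in S$ and a facet
\[
F_{v^*}\in I_{u(v)}\setminus I_v.
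\]
Also choose any facet $F_v\in I_v$. Form a tree $T$ by taking a spanning tree of $S$ in $\Gamma(\G)$ and attaching a new leaf $v^*$ to $u(v)$, for each $v\in S$. With $h(v)=v$ and $h(v^*)=u(v)$, this is a hosted tree, up to relabelling. Every player $t$ satisfies $F_t\in I_{h(t)}$.

We encode the input of player $t$ in the coordinate $F_t$. For each facet $F$, fix an injection from $\prod_{t:F_t=F}\LL(U_t)$ into $A_F$, which exists by the choice of $\mu$. Together these injections send each input tuple $y$ to a grid point $\alpha(y)$.

Since $F_t\in I_{h(t)}^{j-1}$, Eq.~\eqref{eq:canon} shows that the value of $Y_{h(t)}^{j-1}$ at $\alpha(y)$ determines $y_t$. So there are functions $\varphi_t$ with
\[
\varphi_t\bigl(Y_{h(t)}^{j-1}(\alpha(y))\bigr)=y_t\quad\text{for all }y.
\]
The distribution $P$ includes a copy labelled $(j,T,h,\varphi)$. Let $o_t^y$ be the outcomes recorded for that copy at $\alpha(y)$. Each $X(\alpha(y))$ is in the support of $P$, so this strategy is perfect.

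Now fix a player $t$ and let $v=h(t)$. The outcome $o_t^y$ is part of $Y_v^j$, so it depends only on the coordinates in $I_v$. The input $y_{v^*}$ affects only the coordinate $F_{v^*}\notin I_v$. Moreover $v^*\ne t$, since $F_t\in I_v$. Thus every player ignores the input of another player, contradicting Proposition~\ref{prop:blind}.
\end{proof}

\subsection{Recovering the Nodal Ordering}

Order the nodes by increasing $|I_v|$, and break ties by any fixed nodal ordering of $\G$. By property 4, the result is a nodal ordering of $\G$.

Apply Lemma~\ref{lem:top} to the set $D_v$ of Definition~\ref{def:branch}. It gives $w\in D_v$ with $I_u\subseteq I_w$ for all $u\in D_v$. In particular $I_v\subseteq I_w$. Since $w\le v$, we also have $|I_w|\le|I_v|$, and so $I_w=I_v$. Together with property 4, this shows that $I_u\subseteq I_v$ for every parent $u$ of $v$ in $\K_<$. By transitivity, the same inclusion holds whenever $v\in B_u$.

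Given $u$, choose a facet $F\in I_u$, using properties 2 and 3. Every $v\in B_u$ has $F\in I_v$, and hence $v\in F$ by property 1. Thus $B_u$ is a face of $\HH$. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Deriving the Special Cases}\label{sec:conseq}

Corollary~\ref{cor:any} is Theorem~\ref{thm:main} for the network $\HH^\flat$, combined with Lemma~\ref{lem:flat}.

\begin{proof}[Proof of Corollary~\ref{cor:td}]
Fix an ordering. If $u<v$ and $D_u$ meets $D_v$, then $D_u\subseteq D_v$. Placing $u$ below $v$ whenever $u\in D_v\setminus\{v\}$ therefore defines a rooted forest. It is an elimination forest, because an edge $uv$ with $u<v$ gives $u\in D_v$. The branch $B_u$ is the path from $u$ to its root.

Conversely, take an elimination forest and order the nodes so that each precedes those above it. Every connected set has an element lying above all its other elements. For $D_v$, this must be its last element $v$. Hence $B_u$ is contained in the path from $u$ to its root. The claim now follows from Theorem~\ref{thm:main}.
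\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
The first claim is the case $\HH=\G$ of Theorem~\ref{thm:main}.

For the others, put $c_n=\binom{n}{\lfloor n/2\rfloor}$. There are $2^{(1+o(1))c_n}$ downward closed families of subsets of $[n]$~\cite{Kleitman}. For $n\ge4$ at least $2^{c_n}$ of them are networks, as one sees by choosing the faces of size $\lfloor n/2\rfloor$ freely. A network in which a given pair is not a face is described by three downward closed families on $n-2$ points. Since $c_{n-2}\sim c_n/4$, at most $2^{(3/4+o(1))c_n}$ networks miss some pair. Every other network realizes $P_n$ quantumly, and only the one with facet $V$ realizes it classically.

Finally, distinct networks are observationally inequivalent~\cite{Evans16}, and there are at most $3^{n^2}$ choices of directed edges. Hence $A_n=2^{(1+o(1))c_n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bell}]
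For (a), apply Proposition~\ref{prop:blind} to a spanning tree of $\Gamma$.

For necessity in (b), suppose that $S$ violates the condition, so that $|S|\ge2$. Play the game of (a) on $S$ and give the other parties trivial inputs. A classical simulation would be a mixture of perfect deterministic strategies in which each party of $S$ ignores another's input. No such strategy exists.

For sufficiency, build an ordering from its end. Take a component $S$ of the graph induced on the parties not yet placed, and put last a party $t\in S$ with $S\subseteq\mathtt{In}(t)$. Repeating this gives $D_t\subseteq\mathtt{In}(t)$ for all $t$. As in Lemma~\ref{lem:seq}, the law of the output of $t$, given the earlier outputs, depends only on inputs and outputs in $D_t$. Sample each output from this law using a separate shared random variable. Since $D_u\subseteq D_t$ for $u\in D_t$, party $t$ can compute all the outputs in $D_t$, including its own.

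For (c), apply (b) to the complete graph. The ordering just constructed then has the stated property. Conversely, for a no-signalling correlation the joint law of the first $k$ outputs depends only on the first $k$ inputs, so the same sequential sampling applies.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have determined which classical networks reproduce the quantum distributions of a causal structure. For networks, the gap persists all the way up the observational partial order until an algebraic structure above the given one is passed. At that point the classical model reproduces the distributions of every generalized probabilistic theory. No choice of classical common causes can therefore account for quantum correlations while excluding post-quantum ones.

Two limitations remain. First, our alphabets are extremely large, and we have not studied noise on individual Bell pairs. Apart from the four-pair example for the circle class, the constructions are far from experimental use. It would be interesting to know how the required size of classical sources grows when the alphabets are bounded.

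Second, when $\HH$ has directed edges that carry only the observed values, Corollary~\ref{cor:any} gives just a necessary condition for $\HH$ to explain $\G$. We do not know whether (i) and (ii) of Theorem~\ref{thm:main} remain equivalent for such $\HH$. Taking $\HH=\G$, a positive answer would show that every nonalgebraic causal structure has a quantum-classical gap.

\begin{thebibliography}{99}
\bibitem{Bell} J. S. Bell. On the Einstein Podolsky Rosen paradox. \emph{Physics} 1, 195 (1964).
\bibitem{WS} C. J. Wood and R. W. Spekkens. The lesson of causal discovery algorithms for quantum correlations. \emph{New J. Phys.} 17, 033002 (2015).
\bibitem{AWS} M. M. Ansanelli, E. Wolfe and R. W. Spekkens. The observational partial order of causal structures with latent variables. \emph{J. Causal Inference} 14, 20250009 (2026). arXiv:2502.07891.
\bibitem{HLP} J. Henson, R. Lal and M. F. Pusey. Theory-independent limits on correlations from generalized Bayesian networks. \emph{New J. Phys.} 16, 113043 (2014).
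\bibitem{Fritz} T. Fritz. Beyond Bell's theorem: correlation scenarios. \emph{New J. Phys.} 14, 103001 (2012).
\bibitem{Boreiri} S. Boreiri, T. Kriv\'achy, P. Sekatski, A. Girardin and N. Brunner. Topologically robust quantum network nonlocality. arXiv:2406.09510.
\bibitem{SBB} I. \v{S}upi\'c, J.-D. Bancal and N. Brunner. Quantum nonlocality in networks can be demonstrated with an arbitrarily small level of independence between the sources. \emph{Phys. Rev. Lett.} 125, 240403 (2020).
\bibitem{KPC} S. Khanna, M. F. Pusey and R. Colbeck. Spurious quantum correlations. arXiv:2609.04157.
\bibitem{Svet} G. Svetlichny. Distinguishing three-body from two-body nonseparability by a Bell-type inequality. \emph{Phys. Rev. D} 35, 3066 (1987).
\bibitem{JLM} N. S. Jones, N. Linden and S. Massar. Extent of multiparticle quantum nonlocality. \emph{Phys. Rev. A} 71, 042329 (2005).
\bibitem{CCA} R. Chaves, D. Cavalcanti and L. Aolita. Causal hierarchy of multipartite Bell nonlocality. \emph{Quantum} 1, 23 (2017).
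\bibitem{Evans16} R. J. Evans. Graphs for margins of Bayesian networks. \emph{Scand. J. Stat.} 43, 625 (2016).
\bibitem{RGW} D. Rosset, N. Gisin and E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. \emph{Quantum Inf. Comput.} 18, 910 (2018).
\bibitem{Evans23} R. J. Evans. Latent-free equivalent mDAGs. arXiv:2209.06534.
\bibitem{NO} J. Ne\v{s}et\v{r}il and P. Ossona de Mendez. \emph{Sparsity: Graphs, Structures, and Algorithms}. Springer (2012).
\bibitem{SA} B. Steudel and N. Ay. Information-theoretic inference of common ancestors. \emph{Entropy} 17, 2304 (2015).
\bibitem{Coord} D. Centeno, A. Coquet, M. Ciudad Ala\~n\'on, L. Tendick, M.-O. Renou and E. Wolfe. Coordination requires a common cause in quantum theory. arXiv:2605.03120.
\bibitem{TP} J. Tian and J. Pearl. On the testable implications of causal models with hidden variables. \emph{Proc. UAI} (2002).
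\bibitem{Meek} C. Meek. Strong completeness and faithfulness in Bayesian networks. \emph{Proc. UAI} (1995).
\bibitem{Mermin} N. D. Mermin. Simple unified form for the major no-hidden-variables theorems. \emph{Phys. Rev. Lett.} 65, 3373 (1990).
\bibitem{Peres} A. Peres. Incompatible results of quantum measurements. \emph{Phys. Lett. A} 151, 107 (1990).
\bibitem{CFL} A. K. Chandra, M. L. Furst and R. J. Lipton. Multi-party protocols. \emph{Proc. STOC} (1983).
\bibitem{Erdos} P. Erd\H{o}s. On extremal problems of graphs and generalized graphs. \emph{Israel J. Math.} 2, 183 (1964).
\bibitem{ER} P. Erd\H{o}s and R. Rado. A combinatorial theorem. \emph{J. London Math. Soc.} 25, 249 (1950).
\bibitem{Kleitman} D. Kleitman. On Dedekind's problem: the number of monotone Boolean functions. \emph{Proc. Amer. Math. Soc.} 21, 677 (1969).
\bibitem{BFSS} H. Buhrman, S. Fehr, C. Schaffner and F. Speelman. The garden-hose model. \emph{Proc. ITCS} (2013).
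\end{thebibliography}

\appendix
\section{Proof that Not All Players Can Be Blind}\label{app}

We prove Proposition~\ref{prop:blind} by induction on the number of players.

For two players, take $q_e=2$. If both are blind, each outcome depends only on that player's own input. For symmetric $a$, let $\beta(a)$ be the value that the second player gives to $a$ on input $\{0,a\}$. By Eq.~\eqref{eq:S}, the first player's outcome on any context $L$ is the restriction of $\beta$ to $L$. This contradicts Lemma~\ref{lem:MP}(b).

Now let $T$ have at least three vertices. Let $\ell$ be a leaf, $p$ its neighbour, and $O$ the nonempty set of other players. On the edges of $T'=T-\ell$, use the numbers given by induction. Let $U$ be the Pauli space of $p$ in $T'$, and put $\LL=\LL(U)$.

Give the edge $\ell p$ the direct sum of $m$ copies of $U$, where $m$ is fixed in Step 3. Write $a^{(i)}$ for the vector $a\in U$ placed in copy $i$. The copies act as the pipes of the garden-hose model~\cite{BFSS}: player $p$ can teleport its system to $\ell$ through any one of them.

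Suppose that $T$ has a perfect strategy with all players blind. We construct such a strategy for $T'$. Let $z=(z_w)_{w\in O}$ denote the inputs of the players in $O$, whose range does not depend on $m$. We use the following inputs for $\ell$ and $p$.
\begin{itemize}
\item Player $\ell$ receives a list $\tau=(\tau_1,\dots,\tau_m)\in\LL^m$, which stands for the context $\bigoplus_i\tau_i^{(i)}$.
\item Player $p$ receives either a test $\{0,a^{(i)}\}$, with $a$ symmetric, or the Bell measurement $\Delta_i=\{a+a^{(i)}:a\in U\}$.
\end{itemize}
The form $c$ vanishes on $\Delta_i$. So $\Delta_i$ is a context, and its outcomes are linear.

\paragraph{Step 1: The tests force linearity.}
Let $\mathcal E$ be the space of $\FF$-valued functions of $z$. Let $\mathcal E_0$ be the span of the functions that omit some $z_w$. It contains the constants, because $O\ne\emptyset$. Square brackets denote classes in $\mathcal E/\mathcal E_0$.

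Since $\ell$ is blind, the class $[o_\ell^{\tau,y_p,\cdot}(b)]$ does not depend on $y_p$. Since $p$ is blind, the class $[o_p^{\tau,y_p,\cdot}(b)]$ does not depend on $\tau$. For symmetric $a\in U$, we may therefore define
\[
\beta_i(a)=\bigl[o_p^{\tau,\{0,a^{(i)}\},\cdot}(a^{(i)})\bigr]
\]
independently of $\tau$. If $a\in\tau_i$, apply Eq.~\eqref{eq:S} with $g=a^{(i)}$ on the edge $\ell p$ and zero elsewhere. This gives
\begin{equation}\label{eq:beta}
\bigl[o_\ell^{\tau,y_p,\cdot}(a^{(i)})\bigr]=\beta_i(a),
\end{equation}
first when $y_p$ is the test, and hence for every $y_p$.

The context $\tau_i$ is arbitrary, and the term $c(a,b)$ in Eq.~\eqref{eq:P} is constant in $z$. So Eq.~\eqref{eq:beta} shows that $\beta_i$ is additive on every context. By Lemma~\ref{lem:MP}(a), it extends to a linear map $\beta_i:U\to\mathcal E/\mathcal E_0$.

\paragraph{Step 2: Combining the two players.}
For $a\in\tau_i$, define
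\[
e^{\tau,i,z}(a)=o_p^{\tau,\Delta_i,z}(a+a^{(i)})+o_\ell^{\tau,\Delta_i,z}(a^{(i)}).
\]
The first term is linear in $a$, so $e^{\tau,i,z}$ is an outcome for $\tau_i$.

Let $g$ be a vector on the edges of $T'$ with $g_p\in\tau_i$ and $g_t\in z_t$ for $t\in O$. Extend it by $g_p^{(i)}$ on the edge $\ell p$. Then Eq.~\eqref{eq:S} for $T$ gives
\begin{equation}\label{eq:merged}
e^{\tau,i,z}(g_p)+\sum_{t\in O}o_t^{\tau,\Delta_i,z}(g_t)=0.
\end{equation}
By Eq.~\eqref{eq:beta}, for $a\in\tau_i$ we also have
\begin{equation}\label{eq:pi}
\bigl[e^{\tau,i,\cdot}(a)\bigr]=\pi_i(a),\qquad\text{where }\ \pi_i(a):=\bigl[o_p^{\tau,\Delta_i,\cdot}(a+a^{(i)})\bigr]+\beta_i(a).
\end{equation}
The map $\pi_i$ is defined and linear on all of $U$, and it does not depend on $\tau$.

\paragraph{Step 3: Restricting the inputs.}
Each $t\in O$ is blind. For $b\in z_t$, we can therefore fix a decomposition
\begin{equation}\label{eq:dec}
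o_t^{\tau,\Delta_i,z}(b)=f_t(\tau,z,b)+f'_t(i,z,b)+\sum_{w\in O\setminus\{t\}}f_{t,w}(\tau,i,z,b),
\end{equation}
in which $f_{t,w}$ does not depend on $z_w$.

Colour each index $i\in[m]$ by $\pi_i$ together with the functions $f'_t(i,\cdot,\cdot)$, $t\in O$. Colour each list $\tau$ by the functions $f_t(\tau,\cdot,\cdot)$, $t\in O$. Both colourings use at most $\kappa$ colours, where $\kappa$ depends only on the game on $T'$. We fix $m$ so that
\[
(1-1/|\LL|)^{m/\kappa}<1/\kappa.
\]
This choice does not depend on the strategy.

Let $J_1\subseteq[m]$ and $J_2\subseteq\LL^m$ be largest colour classes, so that each has density at least $1/\kappa$. For any $L\in\LL$, the lists with $\tau_i\ne L$ for all $i\in J_1$ have density $(1-1/|\LL|)^{|J_1|}<1/\kappa$. They cannot cover $J_2$. Hence we can choose $i(L)\in J_1$ and $\tau(L)\in J_2$ with
\[
\tau(L)_{i(L)}=L.
\]

\paragraph{Step 4: The strategy on the smaller tree.}
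The maps $\pi_i$ with $i\in J_1$ all coincide. Lift this common map to a linear map $U\to\mathcal E$. Evaluating the lift at $z$ gives a linear functional $\pi^z$ on $U$. Recall that $U=\bigoplus_tU_{pt}$, where $t$ runs over the neighbours of $p$ in $T'$. On inputs $(L,z)$, define
\begin{align*}
\tilde o_p^{L,z}(a)&=e^{\tau(L),i(L),z}(a)+\pi^z(a),\\
\tilde o_t^{L,z}(b)&=o_t^{\tau(L),\Delta_{i(L)},z}(b)+\pi^z(b_{pt})\qquad(t\in O).
\end{align*}
Here $b_{pt}$ is the component of $b$ on the edge $pt$, and is zero if there is no such edge.

These are outcomes, since adding a linear functional preserves Eq.~\eqref{eq:P}. The strategy is perfect by Eq.~\eqref{eq:merged}, because the added terms cancel: $\pi^z(g_p)=\sum_{t\in O}\pi^z(g_{pt})$.

By Eq.~\eqref{eq:pi}, the function $z\mapsto\tilde o_p^{L,z}(a)$ lies in $\mathcal E_0$, so $p$ is blind. For $t\in O$, the first two terms of Eq.~\eqref{eq:dec} no longer depend on $L$, by the choice of $J_1$ and $J_2$. Neither does $\pi^z(b_{pt})$. Each remaining term omits some $z_w$ with $w\ne t$, so $t$ is blind as well.

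We have obtained a perfect strategy for $T'$ with all players blind. This contradicts the induction hypothesis.\qed

\end{document}
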